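\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\bx}{{\bf x}}
\newcommand{\bs}{{\bf s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{{\rm st}}
\newcommand{\result}[2]{\medskip\noindent{\bf (#1)} {\it #2}\medskip}

\title{Viterbi Training versus Maximum Likelihood for HMMs\\ with One Unambiguous Symbol: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allahverdyan and Galstyan compared Viterbi Training (VT) with Maximum Likelihood (ML) estimation on a Hidden Markov Model with one unambiguous symbol. They calculated the free energy for any number of hidden states. For a three-state scenario they showed that ML has a continuum of solutions, whereas VT has four sparse solutions and reaches one of them in a single step. We give an elementary proof of these results. The free energy follows by counting the gaps between unambiguous symbols, and the four solutions are read off a two-by-two table. One-step convergence needs no calculation: the Viterbi decoder makes no errors on the gaps produced by one of the four solutions, and this solution cannot be distinguished from the true source.
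\end{abstract}

\section{Introduction}

The parameters of a Hidden Markov Model (HMM) are commonly learned in one of two ways \cite{rabiner,ephraim}. Maximum Likelihood (ML) estimation scores a trial model by the total probability of all hidden sequences that could explain the data. Viterbi Training (VT) scores it by the probability of the best such sequence \cite{juang}. VT is cheaper, but in general it is biased \cite{lember}.

Allahverdyan and Galstyan \cite{ag} found a model for which the comparison can be made exactly and favors VT. The model has one unambiguous symbol and is not identifiable in the sense of \cite{blackwell,ito}. Their derivation, which is the only one we know, extends the cycle expansion of \cite{armen}. It starts from the multiplicative law of large numbers for random matrices, replaces singular values by eigenvalues, and introduces a generating function and its zeta-function. The latter is expanded over periodic orbits, resummed and differentiated. The VT recursion is then obtained by tilting the transfer matrices and differentiating again, and its convergence is checked on the resulting formulas.

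Our aim is to obtain the same results without these steps. We cut the data at the unambiguous symbols, which is a standard device. Han and Marcus \cite{han} use it for the entropy rate. Lember and Koloydenko \cite[Sec.~3]{lember} use it as the motivating case for their piecewise construction of the Viterbi sequence; see also \cite{caliebe,kuljus}. They also note that an error-free decoder would make the true parameters a fixed point of VT \cite[Sec.~2.2]{lember}. From \cite{ag} we keep the idea of bounding the VT objective by the ML objective. What we add is the observation that only four decoders can arise in the three-state scenario, and that each is error-free for a chain with the same output statistics as the true one.

The main result of \cite{ag} is stated below in four parts: (A) the free energy for any number of states, any noise level and any temperature; and, in the three-state scenario, (B) the continuous degeneracy of ML, (C) the four sparse solutions of VT, and (D) the one-step convergence of VT. The proof occupies Sections \ref{solution} and \ref{three}. It uses the Markov property, linearity of expectation and the non-negativity of relative entropy. The Supplementary Material treats side statements of \cite{ag} and is not needed for the proof.

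\section{Hidden Markov Process}

The hidden sequence $\bs=(s_0,\dots,s_N)$ comes from a stationary mixing Markov chain on $\{1,\dots,L\}$, with transition probabilities $p(s|s')$ and stationary distribution $p_\st$. State $s$ emits the symbol $x$ with probability $\pi(x|s)$. Thus $\bs$ and the observations $\bx=(x_1,\dots,x_N)$ have the joint probability
\begin{equation}
P(\bs,\bx)=p_\st(s_0)\prod_{i=1}^N p(s_i|s_{i-1})\,\pi(x_i|s_i).
\label{joint}
\end{equation}
Hats denote trial values. The trial chain is also stationary, and its parameters may vanish. The symbol $\E$ denotes the average over the true process.

\section{Parameter Estimation}

\subsection{Maximum Likelihood and Viterbi Training}

For an inverse temperature $0<\beta\le\infty$ define the free energy and its rate by
\begin{equation}
Z_\beta(\bx)=\Big[\sum_{\bs}\hat P^\beta(\bs,\bx)\Big]^{1/\beta},\qquad
F_\beta=-\E\ln Z_\beta(\bx),\qquad f_\beta=\lim_{N\to\infty}\frac{F_\beta}{N},
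\end{equation}
where $Z_\infty(\bx)=\max_{\bs}\hat P(\bs,\bx)$. ML minimizes $f_1$ over the trial parameters, and VT minimizes $f_\infty$.

\subsection{Local Optimization}

One step of VT decodes $\bx$ into the maximum a posteriori (MAP) sequence, which maximizes $\hat P(\bs,\bx)$, and counts the transitions in it. If $N_{ss'}$ is the number of decoded transitions $s'\to s$, the new parameters are
\begin{equation}
\tilde p(s|s')=\lim_{N\to\infty}\frac{\E N_{ss'}}{\sum_{r}\E N_{rs'}}.
\label{update}
\end{equation}
The Baum--Welch algorithm for ML does the same with counts averaged over the posterior $\hat P(\bs|\bx)$.

\section{Hidden Markov Model with One Unambiguous Symbol}

\subsection{Definition}

There are two symbols, $1$ and $2$. State $1$ emits $1$ with probability $1-\epsilon$, and all other states always emit $2$. An observed $1$ therefore reveals the hidden state. We assume that this symbol occurs, i.e.\ that $\nu\equiv(1-\epsilon)p_\st(1)>0$. Trial models have the same form. Those with $\hat\nu=0$ have infinite free energy and are discarded.

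A {\it $k$-block} is a word $2^k1$, $k\ge0$, that immediately follows a $1$. A {\it path} of this block is a hidden sequence $1\to s_1\to\dots\to s_k\to1$. Its {\it weight} is the product of the corresponding $k+1$ factors $p\,\pi$ in (\ref{joint}). Define
\begin{equation}
t_k=\sum_{\rm paths}(\text{true weight}),\qquad
w_k(\beta)=\Big[\sum_{\rm paths}(\text{trial weight})^\beta\Big]^{1/\beta}.
\end{equation}
Then $t_k$ is the probability that a given $1$ is followed by a $k$-block, $w_k(1)=\hat t_k$, and $w_k(\infty)$ is the largest trial weight.

\subsection{Solution of the Model}
\label{solution}

\result{A}{For all $L$, $\epsilon$ and $0<\beta\le\infty$, with the convention $0\ln 0=0$,
\begin{equation}
f_\beta=-\frac{\sum_{k\ge0}t_k\ln w_k(\beta)}{\sum_{k\ge0}(k+1)\,t_k}.
\label{free}
\end{equation}}

Split $\bx$ into blocks and two {\it ends}: the part up to and including the first $1$, and the part after the last $1$. If $\bx$ contains no $1$, it is a single end. Let $n_k$ be the number of $k$-blocks and $\ell$ the total length of the ends. From every hidden state a $1$ is emitted within $L$ steps with positive probability. Hence the probability of the word $2^k$ decays exponentially in $k$. It follows that $t_k$ decays exponentially, $\sum_k t_k=1$, and $\E\ell=O(1)$.

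The word $12^k1$ has probability $\nu t_k$ at each of $\max(N-k-1,0)$ positions. So for any numbers $g_k=O(k+1)$,
\begin{equation}
\E\sum_k n_kg_k=N\nu\sum_k t_kg_k+O(1).
\label{count}
\end{equation}
For $g_k=k+1$ the left side equals $N-\E\ell$, which gives Kac's formula $1/\nu=\sum_k(k+1)t_k$ \cite{kac}.

If $w_k(\beta)=0<t_k$ for some $k$, both sides of (\ref{free}) are infinite. Otherwise $Z_\beta(\bx)>0$ whenever $P(\bx)>0$. Indeed, such an $\bx$ lies inside a word $1\cdots1$ of positive true probability, and the trial probability of that word is $\hat\nu$ times a product of positive $\hat t_k$'s.

Since the hidden state is pinned at every observed $1$, $Z_\beta(\bx)$ is a product of one factor for each block and each end. The factor for a piece of length $j\ge1$ involves at most $L^{j+1}$ weights, each a product of at most $2j+1$ trial probabilities. As it is non-zero, its logarithm is $O(j)$. Therefore
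\[
\ln Z_\beta(\bx)=\sum_k n_k\ln w_k(\beta)+O(\ell),
\]
and (\ref{count}) with $g_k=\ln w_k(\beta)$, over the $k$ with $t_k>0$, proves (A).

We now have $w_k(\infty)\le\hat t_k$ and $\sum_k\hat t_k\le1$. The non-negativity of relative entropy thus gives
\begin{equation}
f_\infty\ \ge\ f_1\ \ge\ h\equiv-\nu\sum_k t_k\ln t_k,
\label{sandwich}
\end{equation}
where $f_1=h$ if and only if $\hat t_k=t_k$ for all $k$.

\section{The Three-State Scenario}
\label{three}

As in \cite{ag}, let $L=3$ and $\epsilon=\hat\epsilon=0$, and let the true and trial transition matrices both have the form
\begin{equation}
\{p(s|s')\}_{s,s'=1}^3=\begin{pmatrix}p_0&q_1&r_1\\ p_1&0&r_2\\ p_2&q_2&0\end{pmatrix}.
\end{equation}
The columns sum to one, so the unknowns are $p_1,p_2,q_1,r_1$. We have $t_0=p_0$. Inside a block the states $2$ and $3$ alternate, so only two paths are possible for each $k\ge1$. With $\tau^2=q_2r_2$, their weights are
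\begin{equation}
\begin{array}{c|cc}
 & \text{enters at }2 & \text{enters at }3\\ \hline
k=2j+1 & p_1q_1\,\tau^{2j} & p_2r_1\,\tau^{2j}\\
k=2j+2 & p_1r_1\,q_2\,\tau^{2j} & p_2q_1\,r_2\,\tau^{2j}
\end{array}
\label{table}
\end{equation}
and $t_k$ is the sum of a row. The same table holds with hats.

We assume $t_1,t_2>0$. This holds whenever the four unknowns lie in $(0,1)$. It is implicit in \cite{ag}, since without it there are not four distinct solutions. A chain with $t_1,t_2>0$ has cycles of lengths $2$ and $3$, so it is irreducible and mixing.

\subsection{Optimization of $F_1$}

\result{B}{The minimizers of $f_1$ are the solutions of
\begin{equation}
\hat t_0=t_0,\qquad \hat t_1=t_1,\qquad \hat t_2=t_2,
\label{ml}
\end{equation}
and there is a continuum of them.}

Table (\ref{table}) gives $t_{k+2}=\tau^2t_k$ for $k\ge1$, and $t_1+t_2=(1-t_0)(1-\tau^2)$. Hence (\ref{ml}) forces $\hat\tau=\tau$ and $\hat t_k=t_k$ for all $k$, which is the condition for $f_1=h$. The same identity rewrites (\ref{ml}) as
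\[
\hat p_1+\hat p_2=1-t_0,\qquad \hat p_1\hat q_1+\hat p_2\hat r_1=t_1,\qquad (1-\hat q_1)(1-\hat r_1)=\tau^2 .
\]
Choose any small $\hat r_1\ge0$ and find $\hat q_1$ from the third equation. Then $\hat r_1<t_1/(1-t_0)<\hat q_1\le1$, because $\hat q_1=(t_1+t_2)/(1-t_0)$ at $\hat r_1=0$. So the first two equations have a positive solution $\hat p_1,\hat p_2$. This proves (B).

\subsection{Optimization of $F_\infty$}

\result{C}{The function $f_\infty$ has exactly four minimizers. They are the solutions of (\ref{ml}) with $\hat p_1=0$, $\hat p_2=0$, $\hat q_1=0$ and $\hat r_1=0$, respectively. At each of them $f_\infty=f_1=h$.}

By (\ref{free}) and (\ref{sandwich}), $f_\infty=h$ if and only if (\ref{ml}) holds and $w_k(\infty)=\hat t_k$ for all $k$. For $k=1$ the last condition says that
\[
\max(\hat p_1\hat q_1,\hat p_2\hat r_1)=\hat p_1\hat q_1+\hat p_2\hat r_1,
\]
so one of the four unknowns vanishes. Conversely, each unknown occurs in both rows of (\ref{table}). Setting it to zero leaves at most one path for every $k$, and then $w_k(\infty)=\hat t_k$.

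Each of the four choices determines a unique solution of (\ref{ml}):
\begin{align*}
\hat p_2=0:&\qquad \hat p_1=1-t_0,\qquad \hat q_1=\frac{t_1}{1-t_0},\qquad \hat r_1=\frac{t_2}{1-t_0-t_1};\\
\hat r_1=0:&\qquad \hat q_1=\frac{t_1+t_2}{1-t_0},\qquad \hat p_1=\frac{t_1}{\hat q_1},\qquad \hat p_2=\frac{t_2}{\hat q_1}.
\end{align*}
The other two are obtained by exchanging the states $2$ and $3$. All these values are probabilities, since $t_0+t_1+t_2\le1$. The four solutions are distinct, since exactly one unknown vanishes in each. This proves (C).

\subsection{Viterbi EM}
\label{em}

If the two paths of a block have equal trial weights, let the decoder take the one that enters at $2$.\footnote{Ties are not discussed in the convergence argument of \cite{ag}. Some rule is needed: if tied paths are averaged, a starting point symmetric under $2\leftrightarrow3$ stays symmetric, while none of the four minimizers is symmetric.}

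\result{D}{From any trial parameters with $f_\infty<\infty$, one step of VT leads to one of the four minimizers, and each minimizer is a fixed point of VT.}

The MAP sequence is chosen block by block. The factor $\hat\tau^{2j}$ is common to the two competing paths, so the decoder rejects one fixed entry in each row of (\ref{table}). Any two entries from different rows have exactly one of $p_1,p_2,q_1,r_1$ in common. Let $\sigma$ be the minimizer in which the unknown common to the rejected entries vanishes. Then {\it the chain $\sigma$ never follows a rejected path.}

By (\ref{count}), the mean counts $\E N_{ss'}$ depend on the source of the data only through the numbers $t_k$, up to $O(1)$. The chain $\sigma$ has the same $t_k$ as the true chain, so we may suppose that $\sigma$ generated the data. But then the decoder recovers the hidden path of every block, and
\begin{equation}
\E N_{ss'}=N\,\sigma(s|s')\,\sigma_\st(s')+O(1).
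\label{counts}
\end{equation}
Hence the update (\ref{update}) returns $\sigma$. If the trial parameters already form a minimizer, the rejected paths are those of weight zero, so $\sigma$ is that same minimizer. This proves (D).

\section{Summary}

We derived the results of \cite{ag} by counting blocks. ML sees only the block probabilities $t_k$, and so cannot choose among the chains that reproduce them. VT also pays for every block that has more than one explanation. In the three-state scenario there are four ways to leave a single explanation for each block. They correspond both to the four sparse solutions and to the four possible decoders, which is why one step of training suffices.

Ref.~\cite{ag} also reports numerical evidence that sparsity and discrete degeneracy persist for more general chains. These observations are not derived there, and we do not prove them. The Supplementary Material shows that the equality $f_\infty=h$ does not persist.

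\section*{Supplementary Material}

Here we examine several statements that appear in \cite{ag} without derivation. The first three items concern the scenario of Section \ref{three}.

\paragraph{Baum--Welch does not reach a minimizer in one step.}
Put $a=t_1/(1-t_0)$, $b=t_2/(1-t_0)$ and $c=\tau^2$, so that $a+b+c=1$. A block with $k\ge1$ has $k=2j+1$ with probability $ac^j$, and $k=2j+2$ with probability $bc^j$. Let the trial unknowns lie in $(0,1)$. The posterior probabilities of entering at $2$ are $\chi_1=\hat p_1\hat q_1/\hat t_1$ for odd $k$ and $\chi_2=\hat p_1\hat r_1\hat q_2/\hat t_2$ for even $k$.

On average, an odd block has $j+\chi_1$ visits to state $2$ and $j$ transitions $2\to3$. An even block has $j+1$ visits and $j+\chi_2$ transitions. Summing over $j$ gives $\tilde q_2=(c+b\chi_2)/(b+c+a\chi_1)$, and $\tilde r_2$ follows by replacing each $\chi_i$ with $1-\chi_i$. Thus
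\[
\tilde q_2\tilde r_2=\frac{c(b+c)+b^2\chi_2(1-\chi_2)}{(b+c)+a^2\chi_1(1-\chi_1)}.
\]
A minimizer of $f_1$ must have $\tilde q_2\tilde r_2=c$, i.e.\ $b^2\chi_2(1-\chi_2)=c\,a^2\chi_1(1-\chi_1)$. This reduces to $\hat\tau\hat t_1/\hat t_2=\tau t_1/t_2$. The left side is a non-constant analytic function, so the equality fails for almost every starting point.

\paragraph{Quality of the MAP reconstruction.}
The two paths of a $k$-block differ at all $k$ interior sites. By (\ref{count}), the error rate of a decoder is therefore $\nu\sum_k k\,u_k$, where $u_k$ is the true weight of the rejected path. It is smallest when the entry of smaller true weight is rejected in each row of (\ref{table}). The four minimizers realize the four possible choices. So if $p_1q_1\ne p_2r_1$ and $p_1r_1q_2\ne p_2q_1r_2$, exactly one minimizer has the best overlap with the hidden sequence, and it decodes as well as the true parameters do.

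\paragraph{Partly known parameters.}
Replace $w_k(\infty)$ in (\ref{free}) by the trial weight of the path that a minimizer $\sigma$ allows. By (\ref{counts}), the result is
\[
C_\sigma=-\sum_{s,s'}\sigma_\st(s')\,\sigma(s|s')\ln\hat p(s|s').
\]
One of the four $\sigma$ allows the best path for every $k$, so $f_\infty=\min_\sigma C_\sigma$. Each $C_\sigma$ is convex. Hence any finite local minimum of $f_\infty$ over a convex set of parameters minimizes some $C_\sigma$ over that set. In particular, the unconstrained $f_\infty$ has no finite local minima besides the four in (C).

If $\hat r_1$, or both $\hat q_1$ and $\hat r_1$, are fixed at their true values, the free columns of a local minimizer coincide with those of some $\sigma$. So $t_0$ is always recovered. If only $\hat r_1$ is fixed, the candidate with $\hat p_2=0$ also recovers $t_1$. Ref.~\cite{ag} describes this candidate as the global minimum, but that depends on the true parameters. For a true chain with $p_1=0$ and $q_1\ne r_1$, the true parameters attain $h$, whereas by (C) that candidate does not.

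\paragraph{More general chains.}
The degeneracy of ML holds for every $L\ge3$ and $\epsilon<1$ when the true transition matrix $\mathbb P$ has positive entries. We use the standard similarity argument; cf.\ \cite{ito}. With $e_i$ the unit vectors, we have $t_k=e_1^\top T_1T_2^k\,e_1$, where $T_1=(1-\epsilon)e_1e_1^\top\mathbb P$ and $T_2=\mathbb P-T_1$. The matrix $B=I+\eta(e_2-e_3)e_2^\top$ has unit column sums and fixes $e_1$ and $e_1^\top$. For small $\eta$, the matrix $B\mathbb PB^{-1}$ is therefore stochastic and has the same $t_k$. These matrices are distinct, since $\hat p(2|1)=(1+\eta)p(2|1)$.

In contrast, $f_\infty=h$ can be unattainable once the states $2$ and $3$ have self-transitions. Take $L=3$, $\epsilon=0$, $q_2=r_2=0$ and $p_1,p_2>0$, with self-transition probabilities $0<q_0<r_0<1$. Then $t_k=p_1q_1q_0^{k-1}+p_2r_1r_0^{k-1}$ for $k\ge1$, and the Cauchy--Schwarz inequality gives $t_4^2<t_{4-d}\,t_{4+d}$ for $d=1,2,3$.

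Suppose a three-state trial model has $f_\infty=h$. By (\ref{free}) and (\ref{sandwich}), for each $k\ge1$ it has exactly one path of positive weight, and this weight is $t_k$. In the path for $k=4$, some state repeats among $s_1,\dots,s_4$, giving a loop of length $d\le3$. Deleting this loop or doubling it produces the paths for $k=4-d$ and $k=4+d$. Hence $t_4^2=t_{4-d}\,t_{4+d}$, a contradiction.

\end{document}
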